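# The Sharp Effect of Momentum Parameters on the Individual Convergence of Adaptive Heavy-ball Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao et al. (2021) state that the last iterate of an adaptive heavy-ball (HB) method with momentum parameter $\beta_{1t}=\frac{t}{t+2}$ converges at the rate $O(1/\sqrt t)$ on bounded convex problems. They leave other schedules open. We determine the rate for every nondecreasing schedule along which $1/(1-\beta_{1t})$ grows no faster than it does for theirs. After the momentum is multiplied by the ratio of consecutive step sizes, the worst-case error of adaptive HB is $\Theta(\sqrt{1-\beta_{1t}})$. Without adaptivity it is $\Theta\big(\log(2+t(1-\beta_{1t}))/\sqrt t\big)$. The same analysis gives the optimal last-iterate rate for projected AdamNC and AMSGrad. The rescaling cannot simply be omitted: we construct three-dimensional problems on which the original algorithm has error $\Omega(t^{-1/4})$. Boundedness is also needed, since no predetermined HB schedule with nonnegative momentum attains the optimal rate on unconstrained problems.

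## 1 Introduction

Most optimizers used in deep learning combine two devices. One is the heavy-ball momentum of Polyak (1964). The other is a coordinate-wise step size computed from past gradients, as in AdaGrad (Duchi et al., 2011). Adam (Kingma & Ba, 2015) and its convergent variants AMSGrad and AdamNC (Reddi et al., 2018) use both. Their convex theory rests mostly on regret bounds (Alacaoglu et al., 2020), which control an average of the iterates. Users normally keep the last iterate, whose behavior is called *individual convergence*.

For nonsmooth convex problems, stochastic gradient descent (SGD) with step size $1/\sqrt t$ has individual rate $\Theta(\log t/\sqrt t)$ (Shamir & Zhang, 2013; Harvey et al., 2019). No horizon-free step size schedule reaches the optimal $1/\sqrt t$ (Kornowski & Shamir, 2026). The main theorem of Tao et al. (2021) asserts that adaptive HB with $\beta_{1t}=\frac{t}{t+2}$ does reach it. Li et al. (2022) obtain this rate on unbounded domains by shrinking the iterates toward the initial point. They also show that constant momentum does not remove the logarithm. Three questions remain.

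- How does the rate depend on the momentum schedule? The optimal rates above use $1-\beta_{1t}\asymp 1/t$. For adaptive HB with constant momentum, Tao et al. explicitly leave the last iterate open.
- Do these rates hold for the usual projected updates? The known proofs view the iterate as an average of an auxiliary sequence. A projection applied after the momentum step destroys this representation.
- Can HB dispense with the bounded domain without shrinking?

We answer them as follows.

- We prove one data-dependent bound for general momentum schedules and all nondecreasing preconditioners (Theorem 3). It gives the rates in the table (Theorems 4 and 5), and we prove matching lower bounds (Theorem 6). Momentum therefore saves at most a logarithm without adaptivity, but a power of $t$ with it.
- The bound covers projected HB with rescaled momentum, and also the projected Adam update. Without rescaling, the bound claimed by Tao et al. is false (Theorem 7).
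- On unbounded domains, no predetermined HB schedule with nonnegative momentum achieves even $O(\sqrt{\log t/t})$ (Theorem 8).

| Schedule | Worst-case error of HB | Worst-case error of adaptive HB |
|---|---|---|
| general | $\log(2+t(1-\beta_{1t}))/\sqrt t$ | $\sqrt{1-\beta_{1t}}$ |
| $\beta_{1t}\equiv\beta$ | $\log t/\sqrt t$ | $\sqrt{1-\beta}$ |
| $1-\beta_{1t}\asymp t^{-a}$, $0<a<1$ | $\log t/\sqrt t$ | $t^{-a/2}$ |
| $\beta_{1t}=t/(t+2)$ | $1/\sqrt t$ | $1/\sqrt t$ |

The central argument, for Theorem 3, is in the main text. The other theorems are proved in the supplementary material.

## 2 Problem Statement and Related Work

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ over a closed convex set $Q$, and write $w^*$ for a minimizer. Except in Theorem 8, $Q$ is bounded, with Euclidean diameter $D$ and $\ell_\infty$ diameter $D_\infty$. The starting point $w_0=w_1\in Q$ is deterministic.

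Write $\|x\|_H^2=x^\top Hx$. For $H\succ0$, the projection $P_Q^H$ onto $Q$ in this norm satisfies
$$\langle H(x-P_Q^H[x]),\,u-P_Q^H[x]\rangle\le0\qquad\text{for all }u\in Q.\tag{1}$$

**Assumption 1.** The oracle outputs $\hat g_t$ are adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[\hat g_t\mid\mathcal F_{t-1}]\in\partial f(w_t)$ and $\|\hat g_t\|\le M$.

We abbreviate $\beta_{1t}$ to $\beta_t$ and put $\tau_t=1/(1-\beta_t)$.

**Assumption 2.** The parameters $\beta_t\in[0,1)$ are deterministic, and $0\le\tau_{t+1}-\tau_t\le\frac12$.

This allows every constant, the schedule $\frac t{t+2}$, and $\beta_t=1-(\frac2{t+2})^a$ for $0\le a\le1$.

The second-moment estimate is the one used by Mukkamala & Hein (2017) and Tao et al. (2021). For $\alpha,\delta>0$, $0<\gamma\le1$ and $V_0=0$, set
$$V_t=\beta_{2t}V_{t-1}+(1-\beta_{2t})\operatorname{diag}(\hat g_t\hat g_t^\top),\qquad 1-\tfrac1t\le\beta_{2t}\le1-\tfrac\gamma t,\qquad H_t=\frac{\delta I+(tV_t)^{1/2}}{\alpha}.\tag{2}$$
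In this notation, the algorithm of Tao et al. is
$$w_{t+1}=P\Big[w_t-\frac{H_t^{-1}\hat g_t}{t+2}+\frac t{t+2}(w_t-w_{t-1})\Big],\tag{3}$$
where $P$ is the Euclidean projection in their algorithm and $P_Q^{H_t}$ in their proof. That proof identifies $w_t+t(w_t-w_{t-1})$ with a projection onto $Q$ and concludes that it is bounded. The identification requires this point to lie in $Q$, which need not be true.

Primal averaging methods (Nesterov & Shikhman, 2015; Cutkosky, 2019; Li et al., 2022) avoid the difficulty by running an online learner and averaging its outputs. Optimal individual rates for particular parameter choices are also reported for HB by Cheng et al. (2019) and for an Adam-type method by Huang et al. (2020).

Without momentum, Preobrazhenskaia et al. (2026) study the last iterate of AdaGrad-Norm, and Ou & Wang (2026) show that AdaGrad has no uniform individual rate. Peng et al. (2026) show that short momentum memory limits time-uniform guarantees under heavy-tailed noise. We know of no earlier matching bounds in terms of a general momentum schedule.

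## 3 Individual Convergence of HB

Define the *memory* of the schedule by
$$\rho_t=\beta_t+\beta_t\beta_{t+1}+\beta_t\beta_{t+1}\beta_{t+2}+\cdots.$$
It equals $\frac\beta{1-\beta}$ for constant momentum, and $t$ for $\beta_t=\frac t{t+2}$.

**Lemma 1.** *Under Assumption 2,*
$$\rho_t=\beta_t(1+\rho_{t+1}),\qquad 0\le\rho_{t+1}-\rho_t\le1,\qquad \tau_t\le1+\rho_t\le2\tau_t.$$

**Proof.** Let $\rho_t^{(n)}$ be the sum of the first $n$ terms. We claim that $1+\rho^{(n)}_{t+1}\le2\tau_t$ for all $t$. This is clear for $n=0$, and inductively
$$1+\rho_{t+1}^{(n+1)}=1+\beta_{t+1}(1+\rho_{t+2}^{(n)})\le2\tau_{t+1}-1\le2\tau_t.$$
So the series converges, the first identity holds, and $1+\rho_{t+1}\le2\tau_t$. Since $\beta_t$ is nondecreasing, $\tau_t\le1+\rho_t\le1+\rho_{t+1}$. Finally, $\rho_{t+1}-\rho_t=(1+\rho_{t+1})/\tau_t-1\le1$. ∎

Let $0\prec H_0\preceq H_1\preceq\cdots$ be symmetric matrices, with $H_0$ deterministic and each $H_t$ bounded and $\mathcal F_t$-measurable. Starting from $\tilde m_0=0$, consider
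$$m_t=\beta_t\tilde m_{t-1}+\frac{\hat g_t}{1+\rho_{t+1}},\qquad w_{t+1}=P_Q^{H_t}[w_t-H_t^{-1}m_t].\tag{4}$$
The stored momentum is either $\tilde m_t=H_t(w_t-w_{t+1})$ (the *HB option*) or $\tilde m_t=m_t$ (the *Adam option*). The two agree while the projection is inactive. The HB option reads
$$w_{t+1}=P_Q^{H_t}\Big[w_t-\frac{H_t^{-1}\hat g_t}{1+\rho_{t+1}}+\beta_tH_t^{-1}H_{t-1}(w_t-w_{t-1})\Big].\tag{5}$$
For $\beta_t=\frac t{t+2}$, this is (3) with the weighted projection and the extra factor $H_t^{-1}H_{t-1}$.

Following Ghadimi et al. (2015), we use the shifted point $w_t+p_t$, where $p_t=\rho_t(w_t-w_{t-1})$. Define
$$n_{t+1}=H_t(w_t-w_{t+1})-m_t,\qquad \tilde n_{t+1}=H_t(w_t-w_{t+1})-\tilde m_t\in\{0,n_{t+1}\},\qquad\tilde n_1=0.$$
By (1), $\langle n_{t+1},w_{t+1}-u\rangle\ge0$ for $u\in Q$. Hence both terms of
$$A_t(u)=\tfrac12\|w_t+p_t-u\|_{H_{t-1}}^2+\rho_t\langle\tilde n_t,w_t-u\rangle$$
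are nonnegative on $Q$. The next lemma needs no bound on $w_t+p_t$.

**Lemma 2.** *Let $\varepsilon_t=\frac12\|\hat g_t\|^2_{H_{t-1}^{-1}}+\frac12\max_{u,v\in Q}\|u-v\|^2_{H_t-H_{t-1}}$. With either option, for all $u\in Q$,*
$$A_{t+1}(u)\le A_t(u)-\langle\hat g_t,w_t+p_t-u\rangle+\varepsilon_t.$$

**Proof.** Put $x=(1+\rho_{t+1})(w_{t+1}-w_t)$, $y=w_t-u$ and $a=H_{t-1}p_t-\hat g_t$. Then $x+y=w_{t+1}+p_{t+1}-u$. Multiplying the definition of $m_t$ by $1+\rho_{t+1}$ gives
$$H_tx-a=\rho_t\tilde n_t-(1+\rho_{t+1})n_{t+1}.$$
By (1), $\langle\tilde n_t,x\rangle\le0$ and $\langle n_{t+1},p_{t+1}\rangle\ge0$. Therefore
$$\langle H_tx-a,x+y\rangle\le\rho_t\langle\tilde n_t,w_t-u\rangle-\rho_{t+1}\langle\tilde n_{t+1},w_{t+1}-u\rangle.$$
By Young's inequality, the left side is at least $\frac12\|x+y\|_{H_t}^2-\frac12\|a+H_ty\|^2_{H_t^{-1}}$. Since $H_t^{-1}\preceq H_{t-1}^{-1}$,
$$\|a+H_ty\|_{H_t^{-1}}^2=\|a\|_{H_t^{-1}}^2+2\langle a,y\rangle+\|y\|_{H_t}^2\le\|a+H_{t-1}y\|^2_{H_{t-1}^{-1}}+\|y\|^2_{H_t-H_{t-1}}.$$
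Substituting $a+H_{t-1}y=H_{t-1}(w_t+p_t-u)-\hat g_t$ and expanding proves the lemma. ∎

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $w_t$ follow (4) with either option. Put $C_0=\rho_1(f(w_1)-f(w^*))+\frac12\|w_1-w^*\|_{H_0}^2$. For every $T\ge1$,*
$$\mathbb E f(w_T)-f(w^*)\le\frac{16C_0}T+20\sum_{t=1}^T\frac{\mathbb E\varepsilon_t}{T-t+\tau_T}.$$

**Proof.** Normalize $f(w^*)=0$, and write $F_t=\mathbb Ef(w_t)\ge0$ and $e_t=\mathbb E\varepsilon_t$. Let $u\in Q$ be $\mathcal F_{t-1}$-measurable. Take expectations in Lemma 2, and apply the subgradient inequality with the points $u$ and $w_{t-1}$. This gives
$$\mathbb EA_{t+1}(u)+(1+\rho_t)F_t\le\mathbb E[A_t(u)+f(u)]+\rho_tF_{t-1}+e_t.\tag{6}$$

Fix $T$ and define
$$L_t=T-t+8+7\rho_T,\qquad\Gamma_t=L_t+\rho_t,\qquad r_t=\frac{1+\rho_t}{\Gamma_t}.$$
By Lemma 1, $\lambda_t:=\Gamma_t-\Gamma_{t+1}=1+\rho_t-\rho_{t+1}$ lies in $[0,1]$. Consequently, for $t<T$,
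$$\Gamma_{t+1}\ge\Gamma_T=8(1+\rho_T),\qquad r_t\le r_{t+1}\le3r_t,\qquad r_T=\tfrac18.$$

*Step 1: a moving comparator.* Define $\Psi_t$ by
$$\Gamma_t\Psi_t=\mathbb E\min_{u\in Q}\{L_tf(u)+A_t(u)\}+\rho_tF_{t-1}.$$
The minimizer $u_t$ is unique by strong convexity. It depends continuously on the data defining $A_t$, so it is $\mathcal F_{t-1}$-measurable. Use $u_t$ in (6) and add $L_{t+1}\mathbb Ef(u_t)$ to both sides:
$$\mathbb E[L_{t+1}f(u_t)+A_{t+1}(u_t)]+(1+\rho_t)F_t\le\Gamma_t\Psi_t+e_t.$$
The expectation on the left is nonnegative, so
$$r_tF_t\le\Psi_t+e_t/\Gamma_t\qquad(t\le T).\tag{7}$$
It is also at least $\Gamma_{t+1}\Psi_{t+1}-\rho_{t+1}F_t$, so
$$\Gamma_{t+1}\Psi_{t+1}+\lambda_tF_t\le\Gamma_t\Psi_t+e_t.$$
Let $K_t=\mathbb EA_t(w_{t-1})$, so that $K_1=0$. Choosing $u=w_t$ in the definition of $\Psi_{t+1}$ gives $\Psi_{t+1}\le F_t+K_{t+1}/\Gamma_{t+1}$. Add $\lambda_t$ times this inequality to the previous one and divide by $\Gamma_t$:
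$$\Psi_{t+1}\le\Psi_t+\frac{e_t}{\Gamma_t}+\frac{\lambda_tK_{t+1}}{\Gamma_{t+1}^2}\qquad(t<T).\tag{8}$$

*Step 2: dissipation of momentum.* We have
$$A_t(w_t)=\tfrac12\rho_t^2\|w_t-w_{t-1}\|^2_{H_{t-1}}\le\frac{\rho_t^2}{(1+\rho_t)^2}A_t(w_{t-1}).$$
Thus (6) with $u=w_t$ yields
$$K_{t+1}\le\frac{\rho_t^2}{(1+\rho_t)^2}K_t+\rho_t(F_{t-1}-F_t)+e_t.$$
We multiply this by $\pi_t=(2+\rho_t)/\Gamma_t^2$. For $t<T$ we have $\Gamma_t^2/\Gamma_{t+1}^2\le1+3/\Gamma_{t+1}\le\frac{2+\rho_t}{1+\rho_t}$. This gives the first of the bounds
$$\pi_t\ge\frac{\rho_{t+1}+\lambda_t}{\Gamma_{t+1}^2},\qquad\frac{\pi_t\rho_t^2}{(1+\rho_t)^2}\le\frac{\rho_t}{\Gamma_t^2},\qquad\pi_t\le\frac{2r_t}{\Gamma_t}\le\frac1{4\Gamma_t},$$
and the other two are immediate. With $\mu_t=\pi_t\rho_t=r_t^2-\Gamma_t^{-2}\ge0$, we obtain
$$\frac{(\rho_{t+1}+\lambda_t)K_{t+1}}{\Gamma_{t+1}^2}\le\frac{\rho_tK_t}{\Gamma_t^2}+\mu_t(F_{t-1}-F_t)+\frac{e_t}{4\Gamma_t}.\tag{9}$$

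*Step 3: combining the estimates.* Let $\Phi_t=\Psi_t+\rho_tK_t/\Gamma_t^2+\mu_tF_{t-1}\ge\Psi_t$. Adding (8) and (9),
$$\Phi_{t+1}\le\Phi_t+\frac{5e_t}{4\Gamma_t}+(\mu_{t+1}-\mu_t)F_t.$$
Set $S=\max_{1\le t\le T}r_tF_t$. Since $\mu_{t+1}-\mu_t\le r_{t+1}^2-r_t^2\le4r_t(r_{t+1}-r_t)$, the last term is at most $4(r_{t+1}-r_t)S$. Also $\Phi_1\le\Psi_1+r_1S$, because $F_0=F_1$. Summing and using (7),
$$S\le\Psi_1+\frac54\sum_{t=1}^T\frac{e_t}{\Gamma_t}+4r_TS.$$
As $r_T=\frac18$, it follows that $F_T\le8S\le16\Psi_1+20\sum_{t\le T}e_t/\Gamma_t$. Finally, $u=w^*$ gives $\Gamma_1\Psi_1\le C_0$, and $\Gamma_t\ge T-t+\tau_T$ by Lemma 1. ∎

We add two remarks on this result.

- The error created at step $t$ is divided by its age plus $1/(1-\beta_T)$. Momentum thus protects the last iterate from recent errors. The horizon $T$ appears only in the analysis.
- Moving comparators come from Shamir & Zhang (2013), Zamani & Glineur (2025) and Liu & Zhou (2024). Envelope potentials were used for stationarity bounds by Davis & Drusvyatskiy (2019), and with momentum by Mai & Johansson (2020). The additions here are Lemma 2 and the weighting in Step 2, which keeps the constants independent of the schedule.

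For scalar $H_t$, (5) is an ordinary projected HB method.

**Theorem 4.** *Under the assumptions of Theorem 3, let $H_t=\sqrt{t+1}\,I/\alpha$. Then*
$$\mathbb Ef(w_T)-f(w^*)\le15\Big(\alpha M^2+\frac{D^2}\alpha\Big)\frac{3+\log(1+T(1-\beta_T))}{\sqrt T}+\frac{16C_0}T.$$

## 4 Extension to Adaptive Cases

We now combine (4) with the preconditioner (2).

> **Algorithm 1: Adaptive HB with rescaled momentum**
>
> **Input:** $w_1\in Q$, $\alpha,\delta>0$, and schedules $\beta_{1t}$, $\beta_{2t}$. Set $\tilde m_0=0$ and $V_0=0$.
>
> For $t=1,2,\dots$:
> 1. Obtain $\hat g_t$ at $w_t$, and compute $V_t$ and $H_t$ by (2).
> 2. Set $m_t=\beta_{1t}\tilde m_{t-1}+\hat g_t/(1+\rho_{t+1})$.
> 3. Set $w_{t+1}=P_Q^{H_t}[w_t-H_t^{-1}m_t]$.
> 4. Store $\tilde m_t=H_t(w_t-w_{t+1})$ (HB option) or $\tilde m_t=m_t$ (Adam option).

**Theorem 5.** *Let Assumptions 1 and 2 hold. Put $B=\frac\alpha\gamma+\frac{D_\infty^2}{2\alpha}$ and $\sigma_t=\operatorname{tr}\big((tV_t)^{1/2}\big)$. With either option, Algorithm 1 satisfies, for every $T\ge1$,*
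$$\mathbb Ef(w_T)-f(w^*)\le20B\min\Big\{2M\sqrt{d(1-\beta_{1T})},\ (1-\beta_{1T})\,\mathbb E\sigma_T\Big\}+\frac{10\alpha dM^2}\delta(1-\beta_{1T})+\frac{16C_0}T.$$
*Moreover:*

*(a) For every fixed problem and oracle, $\mathbb Ef(w_T)\to f(w^*)$.*

*(b) Suppose $V_t$ is instead the running coordinate-wise maximum of the moving average with constant $\beta_2\in[0,1)$, as in AMSGrad. Then the bound holds with $\gamma=1-\beta_2$ and the minimum replaced by its second entry, and $\sigma_T\le dM\sqrt T$.*

Three consequences follow.

- For $\beta_{1t}=\frac t{t+2}$, the error is $O(B\,\mathbb E\sigma_T/T)+O(1/T)$, and hence $O(1/\sqrt T)$. This is the data-dependent rate that Tao et al. claimed for (3).
- With the same schedule and the Adam option, $2m_t=\beta_{1t}(2m_{t-1})+(1-\beta_{1t})\hat g_t$. The method is then projected AdamNC, or projected AMSGrad in case (b), with step size $\alpha/(2\sqrt t)$ and stabilizer $\delta/\sqrt t$. Both have individual rate $O(1/\sqrt T)$, without output averaging or shrinking.
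- With constant momentum $\beta$, the last iterate converges in expectation on every fixed problem. Its worst-case error nevertheless stays of order $\sqrt{1-\beta}$, as we show next.

## 5 Worst-case Examples

This section tests the upper bounds and their hypotheses on explicit problems. As usual for worst-case bounds, the objective may depend on $T$. All examples start at $w_0=w_1=0$.

**Theorem 6.** *Let Assumption 2 hold and let $T\ge2+\rho_1$. The following hold for both options, with $M=1$.*

*(a) For the method of Theorem 4, there is a problem with exact subgradients on the ball of radius $\alpha$ in $\mathbb R^{T-1}$ such that, for a universal $c>0$,*
$$f(w_T)-f(w^*)\ge c\,\alpha\,\frac{\log(2+T(1-\beta_{1T}))}{\sqrt T}.$$

*(b) For Algorithm 1, there is a stochastic problem on an interval depending only on $\alpha,\gamma,\delta$ such that*
$$\mathbb Ef(w_T)-f(w^*)\ge\frac{\alpha}{256(1+\delta)}\sqrt{1-\beta_{1T}}.$$

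Under Assumption 2, each of the two methods therefore has worst-case rate $O(1/\sqrt t)$ if and only if $1-\beta_{1t}=O(1/t)$.

The next result explains why we modified (3).

**Theorem 7.** *Run (3), with either projection, using $\alpha=\gamma=1$ and $0<\delta\le1$ on $Q=\{(x,x,y):|x|,|y|\le2\}$. There are universal $c,T_0>0$ such that, for every $T\ge T_0$, some convex piecewise linear $f$ and exact subgradients of norm at most $9$ give $f(w_1)=f(w^*)$ and*
$$f(w_T)-f(w^*)\ge c\min\{1,\delta^{-3/2}T^{-1/4}\}.$$

So (3) has no $O(1/\sqrt T)$ bound whose constant depends only on $Q$, $M$, the parameters and the initial gap. This is the form of the bound derived for Theorem 5 of Tao et al. The example does not concern their non-adaptive theorem.

Finally, consider an arbitrary unconstrained HB method with predetermined parameters,
$$w_{t+1}=w_t-\alpha_tg_t+\theta_t(w_t-w_{t-1}),\qquad g_t\in\partial f(w_t),\quad\alpha_t>0,\quad\theta_t\ge0.\tag{10}$$

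**Theorem 8.** *Let $\mathcal E_T$ be the supremum of $f(w_T)-f(w^*)$ for (10), over all dimensions, all $1$-Lipschitz convex $f$ with a minimizer in the unit ball, and all choices of subgradients. Then*
$$\sum_{T\ge2}(T\mathcal E_T)^{-2}<\infty.$$
*In particular, $\mathcal E_T$ is not $O(\sqrt{\log T/T})$.*

Thus no choice of the parameters in (10) can replace the shrinking step of Li et al. (2022). For SGD without momentum, Li, Chen & Wang (2026) found a similar threshold for time-uniform bounds on smooth objectives.

## 6 Conclusion

For HB and adaptive HB with rescaled momentum, we found the worst-case individual rate as a function of the momentum schedule. The bounds match in $T$ and in the schedule. We do not claim sharpness in $d$, $\gamma$ or $\delta$. High-probability bounds and schedules outside Assumption 2 remain to be studied.

## A Supplementary Material

### A.1 Proof for Theorem 4

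Here $\varepsilon_t\le(\alpha M^2+D^2/\alpha)/(2\sqrt t)$. Splitting the sum at $T/2$,
$$\sum_{t=1}^T\frac1{\sqrt t\,(T-t+\tau_T)}\le\frac2T\cdot2\sqrt{\frac T2}+\sqrt{\frac2T}\sum_{j=0}^{T-1}\frac1{j+\tau_T}\le\sqrt{\frac2T}\Big(3+\log\Big(1+\frac T{\tau_T}\Big)\Big).$$
Apply Theorem 3 and $10\sqrt2<15$. ∎

### A.2 Proof for Theorem 5

Let $v_{t,i}$ be the diagonal entries of $V_t$. Put $s_{t,i}=tv_{t,i}$ and $\kappa_t=t(1-\beta_{2t})\in[\gamma,1]$. By (2),
$$s_{t,i}-s_{t-1,i}=(1-\kappa_t)v_{t-1,i}+\kappa_t\hat g_{t,i}^2.$$
Induction gives $\operatorname{tr}V_t\le M^2$. Hence
$$s_{t,i}-s_{t-1,i}\ge\gamma\hat g_{t,i}^2,\qquad\sum_i(s_{t,i}-s_{t-1,i})\le M^2.\tag{11}$$

The first inequality shows that $H_t$ is nondecreasing and that
$$\frac{\hat g_{t,i}^2}{\delta+\sqrt{s_{t,i}}}\le\frac2\gamma\big(\sqrt{s_{t,i}}-\sqrt{s_{t-1,i}}\big).$$
Let $\zeta_t=\operatorname{tr}(H_{t-1}^{-1}-H_t^{-1})\ge0$, so that $\sum_t\zeta_t\le\alpha d/\delta$. For $u,v\in Q$,
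$$\|\hat g_t\|^2_{H_{t-1}^{-1}}\le\frac{2\alpha}\gamma(\sigma_t-\sigma_{t-1})+M^2\zeta_t,\qquad\|u-v\|^2_{H_t-H_{t-1}}\le\frac{D_\infty^2}\alpha(\sigma_t-\sigma_{t-1}).$$
Theorem 3 therefore gives
$$\mathbb Ef(w_T)-f(w^*)\le\frac{16C_0}T+\mathbb E\sum_{t=1}^T\frac{20B(\sigma_t-\sigma_{t-1})+10M^2\zeta_t}{T-t+\tau_T}.\tag{12}$$
Every denominator is at least $\tau_T$. This gives the term in $1/\delta$ and the second entry of the minimum.

For the first entry, put $X_j=\sigma_T-\sigma_{\max(T-j,0)}$. For $j\le T$, Cauchy–Schwarz and (11) give
$$X_j\le\sum_i\sqrt{s_{T,i}-s_{T-j,i}}\le M\sqrt{dj}.$$
The bound $X_j\le M\sqrt{dj}$ persists for $j>T$. Summation by parts against the decreasing weights $1/(j-1+\tau_T)$ yields
$$\sum_{t=1}^T\frac{\sigma_t-\sigma_{t-1}}{T-t+\tau_T}\le M\sqrt d\sum_{j\ge1}\frac{\sqrt j-\sqrt{j-1}}{j-1+\tau_T}\le M\sqrt d\int_0^\infty\frac{\mathrm ds}{2\sqrt s\max(s,\tau_T)}=2M\sqrt{\frac d{\tau_T}}.$$

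(a) Each sequence $s_{t,i}$ is nondecreasing with bounded increments. Whether it converges or tends to infinity, $\sqrt{s_{t,i}}-\sqrt{s_{t-1,i}}\to0$. So for fixed $j$, $X_j\to0$ almost surely as $T\to\infty$. Now
$$\sum_{t=1}^T\frac{\sigma_t-\sigma_{t-1}}{T-t+\tau_T}\le\sum_{j\ge1}\frac{X_j}{j(j+1)}.$$
The expectation of the right side tends to zero by dominated convergence, since $X_j\le M\sqrt{dj}$. The contribution of $\zeta_t$ in (12) also vanishes. Indeed, $\sum_t\mathbb E\zeta_t<\infty$, and each weight is at most $1$ and tends to zero for fixed $t$.

(b) Now $v_{t,i}$ is nondecreasing, so $s_{t,i}-s_{t-1,i}\ge v_{t,i}\ge(1-\beta_2)\hat g_{t,i}^2$. This is the only part of (11) used to derive (12). Also $v_{T,i}\le M^2$, which gives $\sigma_T\le dM\sqrt T$. ∎

### A.3 Proof for Theorem 6

We first adapt the construction of Harvey et al. (2019), which Li et al. (2022) used for constant momentum, to arbitrary schedules. The iterates of (10) are
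$$w_t=-\sum_{k<t}h_{t,k}g_k,\qquad h_{t,k}=\alpha_k\sum_{i=k}^{t-1}\theta_{k+1}\cdots\theta_i,$$
where empty products equal $1$. For $t>k$, these coefficients are positive and nondecreasing in $t$. Fix $T$ and write $h_k=h_{T,k}$.

**Lemma 9.** *Let $a_j,b_j\ge0$ satisfy $a_j\sum_{j<k<T}h_k\le\frac12b_jh_j$ for $j<T$, and $\sum_ja_j^2+\max_jb_j^2\le1$. There are a $1$-Lipschitz convex $f$ on $\mathbb R^{T-1}$ with $\min f=f(0)=0$ and a run of (10) such that*
$$0\le w_{t,j}\le b_jh_j\quad(t\le T),\qquad f(w_T)\ge\tfrac12\sum_ja_jb_jh_j.$$

**Proof.** With the coordinate vectors $\mathbf e_j$, let $g_i=\sum_{j<i}a_j\mathbf e_j-b_i\mathbf e_i$, omitting the last term when $i=T$. Define
$$f(w)=\max\{0,\langle g_1,w\rangle,\dots,\langle g_T,w\rangle\}.$$
Use these vectors in (10). Then $w_{t,j}=0$ for $j\ge t$, and
$$w_{t,j}=b_jh_{t,j}-a_j\sum_{j<k<t}h_{t,k}\qquad(j<t).$$
For $j<k<t$ we have $h_{t,j}=h_{k,j}+(\alpha_j\theta_{j+1}\cdots\theta_k/\alpha_k)h_{t,k}$. So $h_{t,k}/h_{t,j}$ is nondecreasing in $t$, and is at most $h_k/h_j$. It follows that $\frac12b_jh_{t,j}\le w_{t,j}\le b_jh_j$.

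As the coordinates are nonnegative, every affine piece of $f$ at $w_t$ is at most $\sum_{j<t}a_jw_{t,j}=\langle g_t,w_t\rangle$. Thus $g_t\in\partial f(w_t)$, and the case $t=T$ gives the bound on $f(w_T)$. ∎

While the projection in (4) is inactive, $m_j=\sum_{k\le j}c_{j,k}\hat g_k$. By Lemma 1,
$$c_{j,k}=\frac{\beta_{k+1}\cdots\beta_j}{1+\rho_{k+1}}=\frac1{1+\rho_{j+1}}\prod_{i=k+1}^j\frac{\rho_i}{1+\rho_i},\qquad\sum_{j=k}^{T-1}c_{j,k}=1-\prod_{i=k+1}^T\frac{\rho_i}{1+\rho_i}.\tag{13}$$
Put $\bar\rho=1+\rho_T$. Lemma 1 and $T\ge2+\rho_1$ give $\bar\rho\le2T$ and $\bar\rho\le2\tau_T$.

**Part (a).** Without projection, the method has the form (10). With $\eta_t=\alpha/\sqrt{t+1}$, we have $h_k=\sum_{j=k}^{T-1}\eta_jc_{j,k}$. So (13) gives
$$\eta_T\big(1-e^{-(T-k)/\bar\rho}\big)\le h_k\le\eta_k.$$
For $T/2\le j<T$, take $b_j=\frac12$ and $a_j=h_j/(8\eta_T(T-j))$. Take $a_j=b_j=0$ otherwise. Since $h_k\le2\eta_T$ for $k\ge T/2$, we have $a_j\sum_{k>j}h_k\le\frac12b_jh_j$ and $a_j\le\frac1{4(T-j)}$. Hence Lemma 9 applies.

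It gives $\|w_t\|^2\le\frac14\sum_{T/2\le j<T}\eta_j^2\le\alpha^2/4$, so the projection is indeed inactive. It also gives
$$f(w_T)\ge\frac{\eta_T}{32}\sum_{1\le n\le T/2}\frac{(1-e^{-n/\bar\rho})^2}n.$$
Since $\bar\rho\le2T$, the terms with $n>T/4$ sum to at least a positive universal constant. The terms with $n\ge\bar\rho$ sum to at least $(1-e^{-1})^2\log\frac T{4\bar\rho}$. These two bounds and $\bar\rho\le2\tau_T$ prove (a).

**Part (b).** We delay the noise, as Ou & Wang (2026) do for AdaGrad, and sustain it for a time comparable to the memory. Let $n=\lceil\bar\rho/4\rceil$, so that $n<T$ and $n\le\bar\rho$. Take $f(w)=\nu|w|$ with $\nu=1/(2\sqrt n)$.

The oracle returns $0$ for $t<T-n$, so the iterate stays at $0$. Afterwards it returns
$$\hat g_t=\operatorname{sign}(U_t+\nu\operatorname{sign}w_t),$$
where the $U_t$ are independent and uniform on $[-1,1]$, and $\operatorname{sign}0=0$. The conditional mean is $\nu\operatorname{sign}w_t\in\partial f(w_t)$, and $\mathbb E|\hat g_t-\operatorname{sign}U_t|\le\nu$.

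First run the method without projection, and call its iterate at time $T$ $w_T'$. Renumber the noisy steps $T-n,\dots,T-1$ as $1,\dots,n$. Every $1+\rho_i$ that occurs in (13) for these steps lies in $[\frac34\bar\rho,\bar\rho]$. Each product in (13) defining $c_{j,k}$ is therefore at least $1-\frac{4(n-1)}{3\bar\rho}\ge\frac23$. Since $\hat g_j^2=1$, the numbers $H_j$ are deterministic. By (13) and (11),
$$\frac2{3\bar\rho}\le c_{j,k}\le\frac4{3\bar\rho},\qquad\frac\alpha{(1+\delta)\sqrt j}\le H_j^{-1}\le\frac\alpha{\sqrt{\gamma j}}.$$
Thus $w_T'=-\sum_kq_k\hat g_k$, with deterministic $q_k=\sum_{j=k}^nH_j^{-1}c_{j,k}$ satisfying
$$\sum_kq_k\ge\frac{2\alpha}{3(1+\delta)\bar\rho}\sum_{j=1}^n\sqrt j\ge\frac{\alpha\sqrt n}{9(1+\delta)}.$$
Khinchin's inequality (Szarek, 1976) states that $\mathbb E|\sum q_k\xi_k|\ge(\frac12\sum q_k^2)^{1/2}$ for independent uniform signs $\xi_k$. Applying it with $\xi_k=\operatorname{sign}U_k$,
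$$\mathbb E|w_T'|\ge\Big(\frac1{\sqrt{2n}}-\nu\Big)\sum_kq_k\ge c_1:=\frac\alpha{45(1+\delta)}.$$

It remains to account for the projection. Splitting $\hat g_k$ into its conditional mean and a martingale difference gives
$$\|m_j\|_{L^2}\le\frac4{3\bar\rho}(\sqrt j+j\nu)\le\frac{2\sqrt j}{\bar\rho}.$$
So the path length $Z=\sum_jH_j^{-1}|m_j|$ satisfies $\|Z\|_{L^2}\le c_2:=2\alpha/\sqrt\gamma$. Take $Q=[-R,R]$ with $R=2c_2^2/c_1$. The projected and unprojected runs agree on $\{Z\le R\}$, and $|w_T'|\le Z$. Hence
$$\mathbb E|w_T|\ge c_1-\mathbb E[Z\mathbf 1_{Z>R}]\ge c_1-c_2^2/R=c_1/2.$$
Since $n\le2\tau_T$, we get $\mathbb Ef(w_T)\ge c_1/(4\sqrt{2\tau_T})$. This proves (b), because $180\sqrt2<256$. ∎

### A.4 Proof for Theorem 7

In (3), a coordinate keeps its velocity when its preconditioner grows. We enlarge the preconditioner of a moving coordinate, and then use that coordinate to drive another one up a steep slope.

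Let $N=\lceil T/3\rceil$. Let $k$ be the largest multiple of $144$ not exceeding $\min\{N^{2/3},\sqrt N/(144\delta)\}$. Put
$$t_2=T-k/144,\qquad t_1=t_2-k,\qquad a=6\delta,\qquad\nu=\delta/\sqrt k.$$
For a large universal $T_0$ and $T\ge T_0$, the number $k$ is at least half of that minimum, and $t_1\ge2N$. We prescribe
$$g_t=\begin{cases}(0,0,0),&t<N,\\(-1,-1,0),&t=N,\\(1,-1,0),&N<t<t_1,\\(a,a,-\nu),&t_1\le t<t_2,\\(a,a,1),&t_2\le t<T.\end{cases}$$
All norms are at most $9$. We first compute the trajectory and then exhibit $f$.

*The trajectory.* As $\gamma=1$, the entries of $tV_t$ are $s_{t,i}=\sum_{j\le t}g_{j,i}^2$, and $s_{t,1}=s_{t,2}$. While the bounds $|x|,|y|\le2$ are inactive, either projection simply averages the first two coordinates. Write $w_t=(x_t,x_t,y_t)$ and
$$(X_t,Y_t)=t(t+1)(x_t-x_{t-1},\,y_t-y_{t-1}).$$
Ignoring those bounds for the moment, (3) becomes
$$X_{t+1}=X_t-\frac{(t+1)(g_{t,1}+g_{t,2})}{2(\delta+\sqrt{s_{t,1}})},\qquad Y_{t+1}=Y_t-\frac{(t+1)g_{t,3}}{\delta+\sqrt{s_{t,3}}}.$$

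We have $X_{N+1}=\frac{N+1}{1+\delta}\in[N/2,2N]$, and $X_t$ keeps this value until $t_1$. From then on $s_{t,1}\ge N$, so its total decrease is at most $2k\cdot3Na/\sqrt N\le N/4$. Hence
$$N/4\le X_t\le2N\qquad(N<t\le T).$$

Next, $Y_t=0$ for $t\le t_1$. In the following $k$ steps $s_{t,3}\le\delta^2$, so each step adds between $N/\sqrt k$ and $3N/\sqrt k$. The remaining steps subtract at most $3N\sum_{i\le k/144}i^{-1/2}\le N\sqrt k/2$ in total. Hence
$$0\le Y_t\le3N\sqrt k\quad(t\le T),\qquad Y_t\ge N\sqrt k/2\quad(t_2\le t\le T).$$

It follows that $0\le x_t\le\sum_{j>N}\frac{2N}{j(j+1)}<2$ and $0\le y_t\le2k\cdot\frac{3N\sqrt k}{4N^2}<2$. The bounds are therefore inactive throughout.

*The objective.* For $z\in\mathbb R^3$, define
$$\ell_0=-z_1-z_2,\qquad\ell_1=0,\qquad\ell_2=\langle(a,a,-\nu),z-w_{t_1}\rangle,\qquad\ell_3=\ell_2+(1+\nu)(z_3-y_{t_2}),$$
and let $f(z)=|z_1-z_2|+\max_i\ell_i(z)\ge0$.

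The estimates above give $X_t\ge0$, $2aX_t-\nu Y_t\ge0$ and $Y_t\ge0$. So along the trajectory, $\ell_1-\ell_0$, $\ell_2-\ell_1$ and $\ell_3-\ell_2$ are nondecreasing. They vanish for $t\le N$, at $t=t_1$ and at $t=t_2$, respectively.

The maximum is thus attained by both $\ell_0$ and $\ell_1$ up to time $N$, by $\ell_1$ on $[N,t_1]$, by $\ell_2$ on $[t_1,t_2]$, and by $\ell_3$ afterwards. On $Q$, both $0$ and $(1,-1,0)$ are subgradients of $|z_1-z_2|$. Therefore $g_t\in\partial f(w_t)$ for every $t<T$, and $f(0)=0=\min f$. Finally,
$$f(w_T)\ge y_T-y_{t_2}\ge\frac k{144}\cdot\frac{N\sqrt k/2}{12N^2}=\frac{k^{3/2}}{3456\,N}.$$
The choice of $k$ gives the stated bound. ∎

### A.5 Proof for Theorem 8

With the coefficients of Section A.3, put
$$\Sigma_T=\sum_{k<T}h_{T,k},\qquad J_T=\sum_{k<T}h_{T,k}^2,\qquad W_T=\sum_{t=2}^T(\Sigma_t/t)^2.$$
Lemma 9 with $b_j=\frac12$ and $a_j=h_{T,j}/(4\Sigma_T)$ gives $\mathcal E_T\ge J_T/(16\Sigma_T)>0$.

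Hardy's inequality states that $\sum_t(\frac1t\sum_{k\le t}x_k)^2\le4\sum_kx_k^2$ for nonnegative $x_k$. Since $\Sigma_t\le\sum_{k<t}h_{T,k}$ for $t\le T$, it yields $W_T\le4J_T$. Hence, for $T\ge3$,
$$\frac1{(T\mathcal E_T)^2}\le4096\,\frac{W_T-W_{T-1}}{W_T^2}\le4096\Big(\frac1{W_{T-1}}-\frac1{W_T}\Big).$$
The right side is summable because $W_2>0$. The last assertion follows from the divergence of $\sum_T1/(T\log T)$. ∎
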